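# The Limits of Gradient-Aware Weighting in Model-based Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-Aware Model-based Policy Search (GAMPS) fits a transition model by weighting each transition with the summed norms of the preceding policy scores. We determine, up to a logarithm, how much any other function of those scores can gain. We consider finite MDPs, a fixed policy and the population loss. The *price* of a weighting compares its worst-case gradient bias with that of an oracle selecting the least biased model. Both biases are measured per unit of uniform misspecification, over environments with the same score distribution. With effective horizon $H$, $d$ policy parameters and the Euclidean norm, every score-based weighting has price $\Omega(d^{1/4})$, and GAMPS has price $\Theta(d^{1/4}\sqrt H)$. A new weighting, which adds scores within dyadic blocks before taking norms, has price $O(d^{1/4}\log H)$. We prove corresponding results for every $\ell_q$ norm. We also show that the bias bound behind GAMPS fails with its stated factor $H^2$, and that the sharp factor is $H^{5/2}$.

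## 1 Introduction

When a model class cannot represent the environment, the training loss decides where the model will be wrong. D'Oro et al. (2020) proposed to make this decision with the policy gradient in mind. They bounded the bias of a model-based gradient by a weighted Kullback–Leibler (KL) error, and their algorithm, GAMPS, minimizes this bound. Its weights need only the policy scores along a trajectory, so model learning remains a weighted likelihood problem.

An upper bound does not show that these are the right weights. Scores are martingale differences and tend to cancel, which a sum of norms ignores. It is also unclear how close any weighting can come to selecting a model directly by its gradient bias.

In this paper, we answer both questions for finite MDPs, at a fixed policy and at the population level. After fixing notation (Section 2), we correct the bias bound and define the price of a weighting, its worst-case loss factor against an oracle selector. We also determine the oracle's performance up to a logarithm, for every score distribution (Section 3). This leads to new weights (Section 4), which we complement with lower bounds (Section 5). In the Euclidean norm the results are as follows.

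| Weighting | Price |
|---|---|
| On-policy maximum likelihood | $\infty$ |
| GAMPS | $\Theta(d^{1/4}\sqrt H)$ |
| Dyadic weights (this paper) | $O(d^{1/4}\log H)$ |
| Any function of the preceding scores | $\Omega(d^{1/4})$ |

Thus the scores are needed for a finite price, and GAMPS can be improved by a factor of $\sqrt H$, up to a logarithm, and by no more. Section 6 discusses earlier work. Complete proofs are in Appendix A.

## 2 Preliminaries

An *environment* is a finite MDP with kernel $p$ and rewards $|r|\le1$, together with a positive policy $\pi_\theta$ that is differentiable at the current $\theta\in\mathbb R^d$. The discount is $\gamma$, and we assume $H=1/(1-\gamma)\ge2$. Expectations are over trajectories $x_t=(s_t,a_t)$ generated by $p$ and $\pi$. We write $\mathbb E_x$ when $x_0=x$, and $\mathcal F_t=\sigma(x_0,\dots,x_t)$. The variable $T$ is independent of the trajectory, with $\Pr(T\ge t)=\gamma^t$.

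Fix $q\in[1,\infty]$ and write $\|\cdot\|=\|\cdot\|_q$. The vector $u$ always ranges over the unit ball of the dual norm. Set
$$\kappa=d^{\max\{1/4,\ (1-1/q)/2\}},\qquad \ell=1+\lfloor\log_2H\rfloor .$$

The *scores* $\psi_t=\nabla_\theta\log\pi(a_t|s_t)$ are martingale differences, with sums $S_t=\sum_{l\le t}\psi_l$. The *score law* $\Lambda$ of an environment is the law of $(\psi_t)_{t\ge0}$. We exclude the law that is identically zero.

A *model* is a kernel $\hat p$ with finite errors $k(x)=D_{KL}(p(\cdot|x)\,\|\,\hat p(\cdot|x))$. Let $Q,V$ and $\hat Q,\hat V$ be the value functions of $\pi$ under $p$ and $\hat p$. The Model-Value-based Gradient of D'Oro et al. uses $\hat Q$ in place of $Q$ in the policy gradient theorem. Its bias is
$$B=\mathbb E\sum_t\gamma^t\psi_t\,(Q-\hat Q)(x_t).$$

A *scheme* $W$ is a sequence of nonnegative functions $W_t(\psi_0,\dots,\psi_t)$. It may depend on $\gamma,d,q$, but not on the environment. We require its mass $M_W=\mathbb E\sum_t\gamma^tW_t$ to be positive and finite for every score law. Its loss is
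$$\mathcal L_W(\hat p)=\frac1{M_W}\,\mathbb E\sum_t\gamma^tW_t\,k(x_t).$$
Minimizing $\mathcal L_W$ is population weighted maximum likelihood. Off-policy data with the usual importance ratios give the same population loss.

On-policy maximum likelihood is $W_t=1$. GAMPS is $W^G_t=\sum_{l\le t}\|\psi_l\|$. Its mass is $H^2Z$, where $Z=H^{-1}\sum_t\gamma^t\mathbb E\|\psi_t\|$. By Lemma 4.1 of D'Oro et al., $\mathcal L_G$ is the expected KL error under their distribution $\eta^{\pi,p}_\mu$.

## 3 Bias of the Model-Value-based Gradient

Theorem 3.2 of D'Oro et al. states that $\|B\|\le\sqrt2\gamma ZH^2\sqrt{\mathcal L_G}$. Its proof writes $Q$ as an integral against a normalized occupancy measure, which omits a factor $H$. Restoring that factor gives $H^3$. The correct exponent lies in between.

**Theorem 3.1.** *For every environment and model,*
$$\|B\|\le\sqrt2\,\gamma ZH^{5/2}\sqrt{\mathcal L_G}.$$
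*For every $\gamma$, the factor $\sqrt2\gamma H^{5/2}$ is the best possible.*

Three states suffice for sharpness. In the initial state, a uniform action $a=\pm1$ has score $a$. The process then moves with equal probabilities to two absorbing states, which have rewards $\pm1$ and zero scores. Let the model give this sign the mean $\epsilon a$. Then $|B|=\gamma H\epsilon$, $Z=1/H$ and $\mathcal L_G\sim\epsilon^2/(2H)$ as $\epsilon\to0$. The published bound therefore fails by a factor tending to $\sqrt H$.

To compare different weights, we take the best possible constant for each. A scheme sees only scores, so we group environments by score law.

**Definition 3.2.** *Let $C_W(\Lambda)$ and $C_*(\Lambda)$ be the least constants such that*
$$\|B\|\le C_W(\Lambda)\sqrt{\mathcal L_W},\qquad \|B\|\le C_*(\Lambda)\sqrt{\max_xk(x)}$$
*for all environments with score law $\Lambda$ and all models. A constant is $\infty$ if no finite value works. The* price *of $W$ is $\sup_\Lambda C_W(\Lambda)/C_*(\Lambda)$.*

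These constants are the worst-case biases of two selection rules.

**Proposition 3.3.** *Take the supremum of $\|B\|/\epsilon$ over $\epsilon>0$, environments with score law $\Lambda$, and finite classes containing a model with $\max_xk(x)\le\epsilon^2$. It equals $C_W(\Lambda)$ when the model is selected by minimizing $\mathcal L_W$. It equals $C_*(\Lambda)$ when the least biased model in the class is selected.*

No loss can beat $C_*$, even one that uses the rewards and the true gradient. We now determine $C_*$ up to a logarithm.

A *block* is an interval $I=\{(j-1)m,\dots,jm-1\}$, where $j\ge1$ and $m$ is one of the $\ell$ powers of two not exceeding $H$. Let $t_I$ be its last element and $Y_I=\sum_{t\in I}\psi_t$. Define
$$N_m(u)=\sqrt m\sum_{|I|=m}\gamma^{t_I}\,\mathbb E|\langle u,Y_I\rangle|,\qquad N_m=\sqrt m\sum_{|I|=m}\gamma^{t_I}\,\mathbb E\|Y_I\|.$$

**Theorem 3.4.** *For every score law,*
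$$\frac{\gamma H}{44}\,\sup_u\max_mN_m(u)\ \le\ C_*(\Lambda)\ \le\ 2\gamma H\,\sup_u\sum_mN_m(u).$$

*Proof Sketch.* A KL error of $1/m$ per step lets a model redirect a constant fraction of trajectories within $m$ steps. We align the redirection with the score sum of the preceding block. The upper bound decomposes $S_t$ into blocks and treats each separately. ∎

For the three-state law above, the longest block gives $C_*=\Omega(ZH^{5/2})$. Any average of $k$ is at most $\max_xk(x)$. Hence no replacement for the distribution $\eta^{\pi,p}_\mu$ can lower the exponent in Theorem 3.1.

## 4 Dyadic Gradient-Aware Weights

### 4.1 Computing the Weights

Theorem 3.4 suggests measuring the scores block by block. Let $m(t)$ be the largest power of two that divides $t+1$ and is at most $H$. With $W^D_{-1}=0$ and $S_{-1}=0$, define
$$W^D_t=W^D_{t-m(t)}+\frac{\|S_t-S_{t-m(t)}\|}{\sqrt{m(t)}}.\tag{1}$$
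GAMPS is the same recursion with $m(t)=1$, and both take $O(d)$ operations per transition. Since $W^D_t\le W^G_t$, every transition ignored by GAMPS is still ignored.

### 4.2 Bounding the Bias

**Theorem 4.1.** *For every environment and model,*
$$\|B\|\le2\gamma H\Big(\sup_u\sum_mN_m(u)\Big)^{1/2}\Big(\sum_mN_m\Big)^{1/2}\sqrt{\mathcal L_D}.$$
*The price of $W^D$ is at most $105\,\kappa\ell$.*

The factor $\kappa$ arises because the norm in (1) is chosen in advance. In the Euclidean case it disappears if the score law is known.

**Proposition 4.2.** *Let $q=2$. For every $\Lambda$ there is a matrix $\Sigma\succeq0$, depending on $\Lambda$, such that (1) with the seminorm $\|y\|_\Sigma=\sqrt{y^\top\Sigma y}$ has constant at most $111\,\ell\,C_*(\Lambda)$.*

## 5 Theoretical Analysis

Our main result shows that no scheme avoids $\kappa$, and that GAMPS loses a further $\sqrt H$.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for all $H\ge2$, $d\ge1$ and $q\in[1,\infty]$:*

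1. *Every scheme has price at least $\kappa/\sqrt8$.*
2. *The price of GAMPS lies between $c\,\kappa\sqrt H$ and $74\,\kappa\sqrt H$.*
3. *On-policy maximum likelihood has infinite price.*

*Proof Sketch.* For the first claim, we hide one slightly more frequent score direction among symmetric alternatives, choosing the direction that the scheme weights least. For the second, we use a stopping problem in which GAMPS spends all but $O(1/H)$ of its weight after the outcome has been decided. ∎

The stopping problem has scores of exponentially different sizes. A polynomial separation also holds in a simpler comparison, which fixes the root-mean-square score $K=(H^{-1}\sum_t\gamma^t\mathbb E\|\psi_t\|_2^2)^{1/2}$.

**Theorem 5.2.** *Let $q=2$. Every score law satisfies*
$$C_D\le2\gamma\ell KH^2,\qquad C_G\le3\gamma\ell KH^{9/4}.$$
*For $d=1$ and independent fair signs $a_t$, the law $\psi_0=\sqrt H\,a_0$, $\psi_t=a_t$ $(t\ge1)$ satisfies*
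$$C_*\ge\gamma KH^2/63,\qquad C_G\ge\gamma KH^{9/4}.$$

In terms of $K$, and up to logarithms, the optimal horizon exponent is therefore $2$. The dyadic weights attain it, whereas the exponent of GAMPS is $9/4$.

Finally, we remove the logarithm from Theorem 3.4 when model errors vanish. Define the *first-order* constants $C^0_W$ and $C^0_*$ as the infima of the constants for which the inequalities of Definition 3.2 hold whenever $\max_xk(x)$ is below a positive threshold. The threshold may depend on the environment. The first-order price is $\sup_\Lambda C_W^0/C_*^0$. Let
$$A_t(u)=\Big(\sum_{l\le t}\langle u,S_l\rangle^2\Big)^{1/2},\qquad A_{-1}(u)=0,\qquad \mathcal A=\sup_u\mathbb EA_T(u).$$

**Theorem 5.3.** *For every score law, $\frac12\gamma H\mathcal A\le C^0_*\le\sqrt8\,\gamma H\mathcal A$. For $q\ge2$, the scheme*
$$W^A_t=\sum_{i=1}^d\big(A_t(e_i)-A_{t-1}(e_i)\big)$$
*has first-order price at most $6\sqrt d$. All lower bounds in Theorem 5.1 also hold for the first-order price.*

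The optimal first-order price is thus $\Theta(1)$ for $d=1$ and $\Theta(\sqrt d)$ for $q=\infty$, uniformly in $H$.

## 6 Related Works

**Decision-aware model learning.** The closest work is D'Oro et al. (2020), which introduced the gradient approximation and the score weights studied here. Value-aware (Farahmand et al. 2017) and policy-aware (Abachi et al. 2020) methods replace the likelihood by a task loss. Our oracle is an exact version of the gradient matching proposed by Abachi et al. Other reweighted losses appear in Lambert et al. (2020), Voelcker et al. (2022) and Ma et al. (2023). Dann et al. (2026) separate likelihood-based from metric-aware learners in their online rates. Zhu et al. (2026) bound the distortion of imagined gradients, without claiming a sharp horizon exponent. We know of no earlier lower bound over all score-based weightings, or of a weighting shown to be near-optimal for every score law.

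**Techniques.** Saving horizon factors through trajectory-level divergences and variance bounds is established practice (Azar et al. 2013; Foster et al. 2024; Wang et al. 2024). Lemma A.1 and inequality (7) below are of this kind. The dyadic decomposition is the classical Rademacher–Menshov device, and (1) uses the indexing of Fenwick (1994). Proposition 4.2 adapts the proof of the little Grothendieck theorem (see Pisier 2012). Theorem 5.3 borrows from the proof of Fefferman's inequality in Garsia (1973) and from tent-space duality (Coifman et al. 1985).

## 7 Discussion and Conclusions

At the population level in finite MDPs, the best price of a score-based weighting lies between $\kappa/\sqrt8$ and $105\kappa\ell$, while the price of GAMPS has exact order $\kappa\sqrt H$. Changing one recursion removes its polynomial loss in the horizon.

These are worst-case guarantees for one gradient computation. They do not imply that dyadic weights win on every model class, and they do not address estimation error or a full policy search. We leave open whether some logarithmic loss is necessary when model errors do not vanish.

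## A Proofs and Derivations

### A.1 Tools

Let $\Delta(x)=\gamma\sum_{s'}(p-\hat p)(s'|x)\hat V(s')$. The Bellman equations give $(Q-\hat Q)(x)=\mathbb E_x\sum_t\gamma^t\Delta(x_t)$. Exchanging sums yields
$$B=\mathbb E\sum_t\gamma^tS_t\,\Delta(x_t).\tag{2}$$

Our constructions use three facts.

- The policy $\pi_\theta(a|s)\propto e^{a\langle\theta,\phi(s)\rangle}$ on $a=\pm1$ is uniform at $\theta=0$ and has score $a\phi(s)$.
- The score law is unchanged if we alter rewards, add unreachable states, or add state coordinates that affect neither the policy nor the original coordinates. In particular, we may *record the history* in the state up to any finite time. The MDP stays finite.
- The KL divergence from a fair sign to a sign of mean $\epsilon$ is $k_\epsilon=-\frac12\log(1-\epsilon^2)\sim\epsilon^2/2$.

**Lemma A.1.** *For every $x$ and $n\in\mathbb N\cup\{\infty\}$,*
$$\Big|\mathbb E_x\sum_{t<n}\gamma^t\Delta(x_t)\Big|\le\sqrt2\,\gamma H\Big(\mathbb E_x\sum_{t<n}\gamma^tk(x_t)\Big)^{1/2}.$$

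*Proof.* Since $\Delta(x)=r(x)+\gamma\mathbb E_x\hat Q(x_1)-\hat Q(x)$, the sum telescopes to the difference of two expected returns from $x$. One process uses $p$ for $n$ transitions and then $\hat p$. The other always uses $\hat p$.

Each return equals $r(x)+\gamma H\,\mathbb E\,r(x_{T+1})$ under its own process. By the chain rule, the KL divergence between the two laws of $(T,x_0,\dots,x_{T+1})$ is $\mathbb E_x\sum_{t<n}\gamma^tk(x_t)$. Apply Pinsker's inequality $\|P-P'\|_1\le\sqrt{2D_{KL}(P\|P')}$. ∎

We use two ways of partitioning $\{0,\dots,t\}$ into a family $\mathcal B(t)$ of blocks. In both, $I\in\mathcal B(t)$ exactly when $t_I\le t<t_I+n_I$, for a deterministic $n_I$.

- The *singleton partition* uses only blocks of length one, with $n_I=\infty$.
- The *dyadic partition* consists of the maximal blocks contained in $\{0,\dots,t\}$. Let $m_0=2^{\ell-1}>H/2$. Blocks of length $m_0$ have $n_I=\infty$. A shorter block is used until its parent is complete, so $n_I\in\{0,|I|\}$. In all cases $\sum_{i<n_I}\gamma^i\le2|I|$.

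Unrolling (1) gives $W^D_t=\sum_{I\in\mathcal B(t)}\|Y_I\|/\sqrt{|I|}$ for the dyadic partition.

**Lemma A.2.** *For either partition, let $w_I\ge0$ be $\mathcal F_{t_I}$-measurable and positive whenever $\langle u,Y_I\rangle\ne0$. With $0/0=0$,*
$$\langle u,B\rangle^2\le2\gamma^2H^2\Big(\sum_I\gamma^{t_I}\,\mathbb E\frac{\langle u,Y_I\rangle^2}{w_I}\Big)\Big(\mathbb E\sum_t\gamma^tk(x_t)\sum_{I\in\mathcal B(t)}w_I\Big).\tag{3}$$

*Proof.* Insert $S_t=\sum_{I\in\mathcal B(t)}Y_I$ into (2), and condition the terms of block $I$ on $\mathcal F_{t_I}$. The Markov property and Lemma A.1 give
$$|\langle u,B\rangle|\le\sqrt2\gamma H\sum_I\gamma^{t_I}\,\mathbb E\big[|\langle u,Y_I\rangle|\sqrt{K_I}\big],\qquad K_I=\mathbb E\Big[\sum_{i<n_I}\gamma^ik(x_{t_I+i})\,\Big|\,\mathcal F_{t_I}\Big].$$
Apply Cauchy–Schwarz. The sum $\sum_I\gamma^{t_I}\mathbb E[w_IK_I]$ is the last factor of (3). ∎

**Lemma A.3.** *For every scheme, time $t$ and function $f$ of $\psi_0$ with $\mathbb E[S_tf]\ne0$,*
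$$C^0_W(\Lambda)^2\ge2\gamma^{t+2}H^2M_W\,\frac{\|\mathbb E[S_tf]\|^2}{\mathbb E[W_tf^2]}.$$
*The right side is infinite if its denominator vanishes.*

*Proof.* Record the history up to time $t$. Add a coordinate $\xi$ that is zero through time $t$, then becomes an independent fair sign and stays fixed. Let the reward be $\xi$, and let the model give the sign mean $\epsilon f$.

Then $\Delta(x_t)=-\gamma H\epsilon f$, and $\Delta$ vanishes at other times. By (2), $B=-\gamma^{t+1}H\epsilon\,\mathbb E[S_tf]$. Also $\mathcal L_W=(1+o(1))\,\gamma^t\epsilon^2\,\mathbb E[W_tf^2]/(2M_W)$. Let $\epsilon\to0$. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.** Use (3) with singletons and $w_{\{t\}}=\|\psi_t\|$. Since $|\langle u,\psi_t\rangle|\le\|\psi_t\|$ and $M_G=HN_1$,
$$\|B\|^2\le2\gamma^2H^3\,\Big(\sup_uN_1(u)\Big)N_1\,\mathcal L_G.\tag{4}$$
Now use $N_1(u)\le N_1=HZ$. The example after the theorem proves sharpness. ∎

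**Proof of Proposition 3.3.** The minimizer of $\mathcal L_W$ has loss at most $\epsilon^2$, and so has bias at most $C_W\epsilon$. The least biased model has bias at most $C_*\epsilon$. Classes with one member show that this second bound is exact.

For the first bound, take any $\hat p$ and any $\epsilon^2>\mathcal L_W(\hat p)$. Add an unreachable state that is absorbing under all kernels. Let $\bar p$ move there with probability $1-e^{-\epsilon^2}$ and otherwise follow $p$. Its KL error is exactly $\epsilon^2$ at every original pair. The class $\{\hat p,\bar p\}$ is therefore admissible, and $W$ selects $\hat p$. Let $\epsilon^2\downarrow\mathcal L_W(\hat p)$. ∎

**Proof of Theorem 3.4.** *Upper bound.* Use (3) with the dyadic partition and $w_I=|\langle u,Y_I\rangle|/\sqrt{|I|}$. The first bracket equals $\sum_mN_m(u)$. The second is at most $2\sum_mN_m(u)\cdot\max_xk(x)$.

*Lower bound.* Fix $m$, $u$ and an environment with law $\Lambda$. Let $I_j$ be the $j$-th block of length $m$, with last element $t_j=jm-1$. Put
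$$\beta_j=\operatorname{sign}\langle u,Y_{I_j}\rangle,\qquad f_j=\tfrac12\big(\beta_j-\mathbb E[\beta_j\mid\mathcal F_{t_{j-1}}]\big)\in[-1,1],$$
where $\mathcal F_{-1}$ is trivial. The centering and the martingale property give
$$\mathbb E[\psi_tf_j]=0\quad(t\notin I_j),\qquad\mathbb E[\langle u,Y_{I_j}\rangle f_j]=\tfrac12\mathbb E|\langle u,Y_{I_j}\rangle|.\tag{5}$$

Let $J$ be a finite set of indices of equal parity. For $j\in J$, call $\{t_j,\dots,t_j+m-1\}$ window $j$. Record the history through the last window. Set all rewards to zero, and add two unreachable absorbing states with rewards $\pm1$. Then $Q=0$ along real trajectories.

At each time in window $j$, the model jumps with probability $\lambda=1/(2m)$ to one of the new states, whose sign has mean $f_j$. Otherwise it follows $p$. Thus $k\le-\log(1-\lambda)\le1/m$.

The jump probabilities depend only on time, so
$$\hat Q(x_t)=\sum_{j\in J}c_{t,j}\,\mathbb E[f_j\mid\mathcal F_t]$$
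with deterministic coefficients. If $t\in I_j$, the parity condition ensures that no window meets $\{t,\dots,t_j-1\}$. Hence $c_{t,j}=\gamma^{t_j-t}c_0$, where
$$c_0=\gamma H\lambda\sum_{i<m}\gamma^i(1-\lambda)^i\ge\frac{\gamma H}{4e}.$$
Here we used $\gamma^i\ge\gamma^{H-1}\ge1/e$ and $(1-\lambda)^i\ge1/2$. By (5),
$$-\langle u,B\rangle=\frac{c_0}2\sum_{j\in J}\gamma^{t_j}\,\mathbb E|\langle u,Y_{I_j}\rangle|.$$
Let $J$ exhaust the parity class with the larger sum. The limit is at least $c_0N_m(u)/(4\sqrt m)$. Since $k\le1/m$, we obtain $C_*\ge\gamma HN_m(u)/(16e)$, and $16e<44$. ∎

### A.3 Proofs of Section 4

Write $N^*=\sup_u\max_mN_m(u)$, so that $\gamma HN^*\le44\,C_*$.

**Proof of Theorem 4.1.** Use (3) with the dyadic partition and $w_I=\|Y_I\|/\sqrt{|I|}$. The first bracket is at most $\sum_mN_m(u)$, and $M_D\le2\sum_mN_m$. This proves the inequality.

For the price, let $\zeta$ be uniform on $\{\pm1\}^d$. The vector $U=d^{1/q-1}\zeta$ has dual norm one. Khintchine's inequality states that $\mathbb E|\langle\zeta,y\rangle|\ge\|y\|_2/\sqrt2$ (Szarek 1976). Together with $\|y\|\le d^{\max\{0,1/q-1/2\}}\|y\|_2$, it gives $\|y\|\le\sqrt2\kappa^2\,\mathbb E|\langle U,y\rangle|$. Therefore
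$$N_m\le\sqrt2\,\kappa^2N^*.\tag{6}$$
It follows that $C_D\le2^{5/4}\kappa\ell\,\gamma HN^*\le105\,\kappa\ell\,C_*$. ∎

**Proof of Proposition 4.2.** Define a measure $\mu$ by $\int f\,d\mu=\sum_I\sqrt{|I|}\,\gamma^{t_I}\,\mathbb Ef(Y_I)$. It is finite and has finite support. Let $\Sigma$ maximize $F(\Sigma)=\int\|y\|_\Sigma\,d\mu$ over positive semidefinite matrices of trace one.

For a unit vector $u$, the one-sided derivative of $F$ towards $uu^\top$ is nonpositive. This rules out support points with $\|y\|_\Sigma=0\ne\langle u,y\rangle$, and gives
$$\int\frac{\langle u,y\rangle^2}{\|y\|_\Sigma}\,d\mu\le F(\Sigma).$$
Apply (3) with $w_I=\|Y_I\|_\Sigma/\sqrt{|I|}$. The mass of these weights is at most $2F(\Sigma)$, so their constant is at most $2\gamma HF(\Sigma)$.

For $g\sim\mathcal N(0,\Sigma)$ we have $\mathbb E\|g\|_2\le1$, and hence
$$F(\Sigma)=\sqrt{\pi/2}\;\mathbb E_g\int|\langle g,y\rangle|\,d\mu\le\sqrt{\pi/2}\;\ell N^*.$$
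Finally, $88\sqrt{\pi/2}<111$. ∎

### A.4 Proofs of Section 5

**Proof of Theorem 5.1.** We prove each lower bound for the ratio $C^0_W/C_*$. Since $C^0_W\le C_W$ and $C^0_*\le C_*$, this bounds both the price and the first-order price.

Let $\alpha=\kappa^{-2}$. Let $\mathcal Y=\{\pm e_1,\dots,\pm e_d\}$ if $q\ge2$, and $\mathcal Y=d^{-1/q}\{\pm1\}^d$ if $q<2$. These are unit vectors. For uniform $y\in\mathcal Y$, the mean of $|\langle u,y\rangle|$ is $\|u\|_1/d$ in the first case and at most $d^{-1/q}\|u\|_2$ in the second. Both are at most $\alpha$.

Given $y_*\in\mathcal Y$, let $\nu$ choose $y_*$ with probability $\alpha$ and a uniform element otherwise. Then
$$\sup_u\mathbb E_{y\sim\nu}|\langle u,y\rangle|\le2\alpha.$$

*Claim 1.* Let $v_t(y)$ be the average of $W_t(y,0,\dots,0)$ and $W_t(-y,0,\dots,0)$. Choose $y_*$ to minimize $v(y)=\sum_t\gamma^tv_t(y)$ over $\mathcal Y$. Draw $y\sim\nu$ as the initial state. Let $\psi_0=a_0y$ for a fair sign $a_0$, and let all later scores vanish.

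Lemma A.1 gives $|Q-\hat Q|\le\sqrt2\gamma H^{3/2}\sqrt{\max_xk(x)}$. Therefore $C_*\le\sqrt8\,\gamma H^{3/2}\alpha$.

On the other hand, $M_W\ge v(y_*)$. Since $\sum_t(1-\gamma^2)\gamma^{2t}=1$, some $t$ satisfies
$$v_t(y_*)\le(1-\gamma^2)\gamma^tv(y_*)\le2\gamma^tM_W/H.$$
Take $f=\mathbf 1\{\psi_0=y_*\}-\mathbf 1\{\psi_0=-y_*\}$ and $\beta=\Pr(f\ne0)\ge\alpha$. Then $\mathbb E[S_tf]=\beta y_*$ and $\mathbb E[W_tf^2]=\beta v_t(y_*)$. Lemma A.3 gives $C_W^0\ge\gamma H^{3/2}\sqrt\alpha$, so the ratio is at least $\kappa/\sqrt8$.

*Claim 2, upper bound.* By (4) and (6), $C_G\le2^{3/4}\kappa\sqrt H\,\gamma HN^*\le74\,\kappa\sqrt H\,C_*$.

*Claim 2, lower bound.* Fix any $y_*$ and let $n=\lfloor H\rfloor$. There are two absorbing states with rewards $\pm1$ and zero scores. The other states are $(y,t,\xi)$, with $y\in\mathcal Y$, $0\le t<n$ and $\xi=\pm1$, and have reward zero. Initially $y\sim\nu$, $t=0$ and $\xi$ is fair.

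At $(y,t,\xi)$ the action $a=\pm1$ is uniform and has score $a2^ty$.

- Action $-1$ moves to the absorbing state of sign $\xi$.
- Action $+1$ draws a new fair sign $\xi'$ and moves to $(y,t+1,\xi')$. If $t=n-1$, it moves to the absorbing state of sign $\xi'$.

The model is exact, except that new signs have mean $\epsilon>0$ when $y=y_*$.

Put $\beta=\nu(y_*)\ge\alpha$ and $g=\sum_{t<n}\gamma^t\ge n/e$. The functions $Q$ and $\hat Q$ differ only at action $+1$ with $y=y_*$. There $Q=0$ and $\hat Q\ge\gamma^2H\epsilon/2$, because absorption occurs within two steps with probability at least $1/2$. Such a pair is visited at time $t<n$ with probability $\beta2^{-t-1}$. Hence
$$\|B\|\ge\beta g\gamma^2H\epsilon/4.$$
At that pair $W_t^G<2^{t+1}$. Moreover $\mathbb E\|\psi_t\|=1$ for $t<n$, so $M_G=Hg$. For small $\epsilon$ this gives $\mathcal L_G\le\beta k_\epsilon/H\le\beta\epsilon^2/H$. Consequently
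$$C^0_G\ge\frac{\sqrt\alpha\,\gamma^2nH^{3/2}}{4e}.$$

It remains to bound $C_*$. We have $S_t=(X_t-1)y$, where $X_t=\prod_{l\le\min(t,n-1)}(1+a_l)$ is nonnegative, has mean one and is independent of $y$. Thus $\mathbb E|\langle u,Y_I\rangle|\le4\alpha$ for every block.

At most $2n/m$ blocks of length $m$ meet $\{0,\dots,n-1\}$, and the others have $Y_I=0$. So $N_m(u)\le8\alpha n/\sqrt m$ and $\sum_mN_m(u)\le28\alpha n$. Theorem 3.4 gives $C_*\le56\gamma H\alpha n$. Since $\gamma\ge1/2$, the claim holds with $c=1/(448e)$.

*Claim 3.* Let $\psi_0$ be a fair sign times $e_1$ with probability $\beta$, and zero otherwise. Let later scores vanish. Lemma A.1 gives $C_*\le\sqrt2\gamma H^{3/2}\beta$. For $W_t=1$, Lemma A.3 with $t=0$ and $f=\langle e_1,\psi_0\rangle$ gives $C^0_W\ge\sqrt2\gamma H^{3/2}\sqrt\beta$. Let $\beta\to0$. ∎

**Proof of Theorem 5.2.** For each block length $m$, we have $\sum_{|I|=m}\gamma^{t_I}\le H/m$. Orthogonality of the scores gives $\sum_{|I|=m}\gamma^{t_I}\mathbb E\|Y_I\|^2\le HK^2$. By Cauchy–Schwarz, $N_m\le HK$, and Theorem 4.1 gives the bound on $C_D$.

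For $C_G$, use (3) with the dyadic partition. Take $w_I=\|Y_I\|$ if $|I|=m_0$, and $w_I=W^G_{t_I}/\ell$ otherwise. The family $\mathcal B(t)$ contains at most one block of each length below $m_0$, so $\sum_{I\in\mathcal B(t)}w_I\le2W_t^G$. The second bracket is therefore at most $2M_G\mathcal L_G\le2H^2K\mathcal L_G$.

In the first bracket, length $m_0$ contributes at most $N_{m_0}/\sqrt{m_0}\le K\sqrt{2H}$. For a shorter length, with blocks $I_j$ ending at $t_j$, put $R_j=(\sum_{i\le j}\|Y_{I_i}\|^2)^{1/2}\le W^G_{t_j}$. That length contributes at most
$$\ell\sum_j\gamma^{t_j}\,\mathbb E\frac{\|Y_{I_j}\|^2}{R_j}\le2\ell\,\mathbb E\sum_{j:\,t_j\le T}(R_j-R_{j-1})\le2\ell\Big(\mathbb E\sum_{j:\,t_j\le T}\|Y_{I_j}\|^2\Big)^{1/2}\le2\ell K\sqrt H.$$
The first bracket is thus at most $2\ell^2K\sqrt H$, and $C_G\le\sqrt8\,\gamma\ell KH^{9/4}$.

The stated example has $K^2=1+\gamma\le2$, $N_1\ge H$ and $M_G\ge H^2$. Theorem 3.4 gives $C_*\ge\gamma H^2/44\ge\gamma KH^2/63$. Lemma A.3 with $t=0$ and $f=a_0$ gives $C_G^2\ge2\gamma^2H^{9/2}\ge\gamma^2K^2H^{9/2}$. ∎

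**Proof of Theorem 5.3.** The last assertion was proved with Theorem 5.1. Fix $u$, and abbreviate $z_t=\langle u,S_t\rangle$, $A_t=A_t(u)$ and $w_t=A_t-A_{t-1}$. Note that $\mathbb E\sum_t\gamma^tw_t=\mathbb EA_T$.

*Upper bounds.* Let $v(x)$ and $\sigma^2(x)$ be the mean and variance of $V(s')$ under $p(\cdot|x)$. Since $V(s)=\mathbb E_a[(1-\gamma)Hr+\gamma v]$, Jensen's inequality gives $V(s)^2\le H+\gamma\,\mathbb E_av^2$. Therefore $\sigma^2(x)\le H+\gamma\,\mathbb E_xv(x_1)^2-v(x)^2$, and telescoping yields
$$\mathbb E_x\sum_t\gamma^t\sigma^2(x_t)\le H^2.\tag{7}$$
Writing $A_t=\sum_{l\le t}w_l$ and conditioning at time $l$, we obtain $\mathbb E\sum_t\gamma^tA_t\sigma^2(x_t)\le H^2\mathcal A$.

In a fixed environment, $\hat p\to p$ and $\hat V\to V$ as $\max_xk(x)\to0$. Write
$$\Delta(x)=\gamma\sum_{s'}(\sqrt p-\sqrt{\hat p})(\sqrt p+\sqrt{\hat p})\big(\hat V(s')-v(x)\big).$$
Cauchy–Schwarz and $\sum_{s'}(\sqrt p-\sqrt{\hat p})^2\le k(x)$ give $|\Delta(x)|\le\gamma\sqrt{k(x)}\,(2\sigma(x)+o(1))$, uniformly in $x$. Since $z_t^2\le2w_tA_t$, applying Cauchy–Schwarz to (2) gives, uniformly in $u$,
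$$\langle u,B\rangle^2\le\big(8\gamma^2H^2\mathcal A+o(1)\big)\,\mathbb E\sum_t\gamma^tw_tk(x_t).\tag{8}$$
This proves $C^0_*\le\sqrt8\gamma H\mathcal A$.

For $q\ge2$, sum (8) over $u=e_1,\dots,e_d$. Since $\|B\|\le\|B\|_2$ and the mass of $W^A$ is at most $d\mathcal A$, its first-order constant is at most $\sqrt{8d}\,\gamma H\mathcal A$. The price bound then follows from the lower bound on $C_*^0$, which we prove next.

*Lower bound.* Let $b_t=\mathbb E[\,|z_t|/A_T\mid\mathcal F_t,\,T\ge t\,]\in[0,1]$, with $0/0=0$. The identity $\sum_{t\le T}z_t^2=A_T^2$ and Jensen's inequality give
$$\sum_t\gamma^t\,\mathbb E\big[|z_t|b_t\big]=\mathbb EA_T,\qquad\mathbb E\Big[\sum_{l\ge t}\gamma^{l-t}b_l^2\,\Big|\,\mathcal F_t\Big]\le1.\tag{9}$$

Record the history up to time $n$, add a sign $\xi$, and let the reward be $\xi$. At the transition from time $t<n$, the sign is replaced by a fresh fair sign with probability $b_t^2/2$, independently of the original transition. It never changes otherwise.

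In the model, the fresh sign has mean $\epsilon\operatorname{sign}(z_t)/b_t$ whenever $b_t>0$. There are finitely many histories, so this is valid for small $\epsilon$. By convexity of the KL divergence,
$$k(x_t)\le\tfrac12b_t^2\,k_{\epsilon/b_t}=(1+o(1))\,\epsilon^2/4.$$

The model raises the probability of $\xi_{t+1}=+1$ by $\epsilon b_t\operatorname{sign}(z_t)/4$. Two copies of the process that differ only in $\xi_{t+1}$ have rewards differing by $2$ until the next replacement. By a union bound and (9), their expected value gap, given $\mathcal F_t$, is at least
$$2\sum_{i\ge0}\gamma^i\Big(1-\tfrac12\sum_{l=t+1}^{t+i}\mathbb E[b_l^2\mid\mathcal F_t]\Big)=2H-H\sum_{l>t}\gamma^{l-t}\,\mathbb E[b_l^2\mid\mathcal F_t]\ge H.$$
Hence $-z_t\Delta(x_t)\ge\gamma H\epsilon|z_t|b_t/4$ for $t<n$, and $\Delta(x_t)=0$ afterwards. Using (2) and letting $\epsilon\to0$,
$$C^0_*\ge\frac{\gamma H}2\sum_{t<n}\gamma^t\,\mathbb E\big[|z_t|b_t\big].$$
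Let $n\to\infty$, apply (9), and take the supremum over $u$. ∎
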